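\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Simultaneous Inference for Heterogeneous Treatment Effects at Any Instrument Strength, with Exact Minimax Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the instrumental variable (IV) model $Y=\beta(V)D+g(X)+\epsilon$ when the instrument and the nuisance functions come from machine learning. Scheidegger, Guo and B\"uhlmann gave confidence sets for one value $\beta(v)$, using one undersmoothed kernel and an instrument that is not too weak. We construct an Anderson--Rubin statistic that covers all locations, bandwidths and kernels of bounded variation at once, and we prove that its limit is distribution-free. With sample splitting, this holds at every instrument strength, including zero. If the concentration parameter diverges, however slowly, and the efficient instrument is learned with vanishing relative error, the same statistic gives confidence bands of minimax width and a minimax test for a homogeneous effect. Both attain the exact constant for every H\"older exponent $\gamma\geq 1$, even if the first stage has zeros.
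\end{abstract}

\section{Introduction}
An instrument rarely moves the treatment of all subjects equally. Living near a college may change the schooling of one age group and leave another untouched. A researcher who plots the estimated return to schooling against age then faces strong identification in some parts of the plot and none in others. Her questions also concern the whole curve: whether it is constant, and where it is positive. Pointwise confidence intervals do not answer these questions.

\subsection{Our Contribution}
We observe $N$ i.i.d.\ copies $O_i$ of $O=(Y,D,X,Z)$, where
\begin{equation}\label{eq_Model}
Y=\beta(V)D+g(X)+\epsilon,\qquad \E[\epsilon|Z,X]=0.
\end{equation}
The treatment $D$ is endogenous, $Z$ is an instrument and $V$ is a univariate function of the covariates $X$.

Scheidegger, Guo and B\"uhlmann \cite{SGB} estimate $\beta(v)$ by combining double/debiased machine learning \cite{DML}, learned instruments and kernel smoothing. Their main result (Theorem 8 there) is asymptotic normality at a fixed $v$, for a fixed kernel and a bandwidth $h\ll N^{-1/5}$. In terms of their measure $\sigma_Q^2(v)$ of IV strength, it requires $N\sigma_Q^2(v)\gg N^{3/5}$ even if the first stage is learned at the parametric rate. Their robust confidence sets (Theorems 11 and 12) then require $N\sigma_Q^2(v)\gg N^{1/5}$. Efficiency is shown under homoscedasticity, among estimators with the same kernel and bandwidth. They leave open uniform bands, a test for homogeneity, adaptation to local IV strength and minimax optimality. We address these four questions with one confidence set for the function $\beta$.
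\begin{enumerate}
\item The set has asymptotically exact coverage, with a critical value that depends only on the level (Theorem \ref{thm_Pivot}). With sample splitting, the instrument need not be relevant and the first-stage learner need not converge.
\item Suppose that the concentration parameter $\Lambda_N$, the global analogue of $N\sigma_Q^2(v)$, diverges and that the efficient instrument is learned. For every H\"older class with exponent at least one, the set then gives a band with an explicit half-width $w(v)$ that follows the local IV strength (Theorem \ref{thm_Band}). It also gives a test for homogeneity that uses no knowledge of the class (Theorem \ref{thm_Test}).
\item No procedure improves the band or the test by a constant factor, and if $\Lambda_N$ stays bounded, no estimator is consistent (Theorem \ref{thm_Lower}). The lower bounds hold locally around the given distribution, with heteroscedastic and non-Gaussian errors.
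\end{enumerate}
As a by-product, pointwise normality with the variance of \cite{SGB} extends to the whole range $\Lambda_N\to\infty$ (Proposition \ref{pro_Point}).

Two devices lead to these results. First, we measure the size of a window by its share of the variance of the score. This removes the first stage from the limit distribution. Second, we test against all weight functions of bounded variation, which costs nothing to first order. In the analysis, the difference of two members of the confidence set can then serve as the kernel. The optimal kernel, which depends on the unknown first stage, never has to be estimated.

\subsection{Weak Instruments and Machine Learning}
Inverting the test of Anderson and Rubin \cite{AR} is the classical answer to weak instruments \cite{SS}. It has been combined with learned instruments by sample splitting in \cite{CCL} and with cross-fitted nuisance functions and generated instruments in \cite{Meng}; see also \cite{AL} for a nonparametric first stage. These papers concern a finite-dimensional coefficient. We take from \cite{CCL} the observation that an instrument learned on separate data may be treated as fixed. Identification-robust inference is also available for a parameter defined at one point \cite{AS,NR} and for partially identified nonparametric IV models \cite{Santos}.

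\subsection{Uniform Inference for Heterogeneous Treatment Effects}
Without endogeneity, bands based on debiased machine learning are given in \cite{Fan,SC}, and a recent test for heterogeneity is \cite{LSV}. For nonparametric IV regression, \cite{CCK} construct bands that adapt to smoothness and to the degree of ill-posedness at the level of rates. We know of no earlier band for model \eqref{eq_Model} that is valid at every IV strength and has optimal width, nor of an exact minimax constant in this model.

\subsection{Multiscale Methods and Exact Constants}
The additive calibration of scales that we use is due to D\"umbgen and Spokoiny \cite{DS}. Their statistic uses one kernel, and attaining the exact constant requires matching it to the H\"older exponent; compare the test for constant volatility in \cite{BR}. Rohde \cite{Rohde} discusses maximizing over a family of optimal kernels. For non-Gaussian noise, this calibration needs a smallest scale \cite{KM}. Deriving bands from a multiscale confidence region goes back at least to \cite{Duembgen,DKM}, and our Lemma \ref{lem_Brown} is a quantitative form of the functional modulus of continuity of \cite{Mueller}.

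Exact sup-norm constants and their link to optimal recovery were found by Korostelev \cite{Kor} and Donoho \cite{Donoho} for estimation and by Lepski and Tsybakov \cite{LT} for testing. Our lower bounds use their bump constructions. Closest to Theorem \ref{thm_Band} is Ga\"iffas \cite{Gaiffas}, who obtains sharp bands in Gaussian regression with an exogenous design whose density is continuous and positive.

\subsection{Outline}
Section \ref{sec_Set} defines the confidence set and establishes its coverage. Section \ref{sec_Eff} contains the upper and lower bounds. In Section \ref{sec_App}, we check the assumptions for a binary instrument. All proofs are in the appendix.

\subsection{Notation}
The law of $O$ may change with $N$. Constants $c,C$ do not, but they may change from line to line. We write $a_N\ll b_N$ for $a_N/b_N\to0$, use $\lesssim$ and $\asymp$ for relations up to constants, and abbreviate ``with probability tending to one'' by w.h.p. The letters $I,J$ denote intervals, $|I|$ is the length, and $\sum_I x_i$ is the sum over all $i$ with $V_i\in I$. Inside expectations, $1_I$ means $1\{V\in I\}$. Expectations and norms $\|\cdot\|_{L_r}$ of estimated functions refer to a new observation, with the training data held fixed. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

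Functions on $[0,1]$ are extended by zero when we take their total variation $\TV$ on $\mathbb R$. The set $\Psi(I)$ consists of all $\psi$ that vanish outside $I$ and have $\TV(\psi)\le1$. Finally,
$$\ell(p)=\log(e/p),\qquad 0<p\le 1.$$

\section{Robust Confidence Sets for the Effect Function}\label{sec_Set}
\begin{assumption}\label{ass_Model}\mbox{}
\begin{enumerate}
\item Model \eqref{eq_Model} holds, and $Y$ and $D$ are square integrable.
\item $V$ takes values in $[0,1]$ and has no atoms.
\item $\|\beta\|_\infty\le B$ for a known constant $B>0$.
\end{enumerate}
\end{assumption}
There is no relevance condition. We write $f(Z,X)=\E[D|Z,X]$, $\phi(X)=\E[D|X]$ and $\mu(X)=\E[Y|X]$.

\subsection{Construction}
Split the observations into a fixed number $K\ge1$ of folds $F_1,\dots,F_K$ of equal size. Let $\cA$ be an independent auxiliary sample, possibly empty. From $\cA$ and the observations outside $F_k$, we compute estimates $\hat\mu^k,\hat\phi^k$ and an instrument $\hat\zeta^k(Z,X)$. The case $K=1$ is sample splitting. The choice of \cite{SGB} is $K\ge 2$, no auxiliary sample, and an estimate $\hat\zeta^k$ of $f-\phi$.

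For a candidate function $b$ and $i\in F_k$, put
$$\omega_i=\hat\zeta^k(Z_i,X_i)\bigl(D_i-\hat\phi^k(X_i)\bigr),\qquad
\hat\xi_i(b)=\hat\zeta^k(Z_i,X_i)\bigl(Y_i-\hat\mu^k(X_i)\bigr)-b(V_i)\omega_i .$$
For a weight function $\psi$, let
$$\hat Q(b,\psi)=\sum_{i=1}^N\psi(V_i)\hat\xi_i(b),\qquad
\hat S(b,\psi)=\Bigl(\sum_{i=1}^N\psi(V_i)^2\hat\xi_i(b)^2\Bigr)^{1/2},\qquad \hat S(b)=\hat S(b,1_{[0,1]}).$$
For constant $b$ and a rescaled kernel $\psi$, the ratio $\hat Q/\hat S$ is the robust statistic of \cite{SGB}, apart from a centering of the variance. Choose a smallest scale $p_0=p_{0,N}\in(0,1)$ and measure the size of an interval by
$$\hat p(b,I)=\max\bigl\{p_0,\ \hat S(b,1_I)^2/\hat S(b)^2\bigr\}.$$
Our statistic is
\begin{equation}\label{eq_T}
T(b)=\sup_{I\subset[0,1]}\ \sup_{\psi\in\Psi(I)}
\frac{|\hat Q(b,\psi)|-\hat S(b,\psi)\sqrt{2\ell(\hat p(b,I))}}{\hat S(b)\sqrt{\hat p(b,I)}\;\ell(\hat p(b,I))^{1/3}},
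\end{equation}
with $T(b)=0$ if $\hat S(b)=0$. It does not change when all $\hat\zeta^k$ are multiplied by the same nonzero factor. For a standard Brownian motion $W$, define $\int\psi\,dW=-\int W d\psi$ and
\begin{equation}\label{eq_G}
G(\psi,p)=\frac{|\int\psi\,dW|-\|\psi\|_2\sqrt{2\ell(p)}}{\sqrt p\,\ell(p)^{1/3}},\qquad
\cT=\sup_{J\subset[0,1],\,|J|>0}\ \sup_{\psi\in\Psi(J)}G(\psi,|J|).
\end{equation}
With $c_\alpha$ the $(1-\alpha)$-quantile of $\cT$, the confidence set is
$$\cC=\{b:\ \|b\|_\infty\le B,\ T(b)\le c_\alpha\}.$$
Any function class $\mathcal F$ gives a band $\cC_{\mathcal F}(v)=\{b(v):b\in\cC\cap\mathcal F\}$. We reject homogeneity if $\cC$ contains no constant function.

\subsection{Theory}
Let $\Delta^k_\mu=\mu-\hat\mu^k$, $\Delta_\phi^k=\phi-\hat\phi^k$ and $\Delta^k=\Delta_\mu^k-\beta(V)\Delta_\phi^k$. For $i\in F_k$, we have $\hat\xi_i(\beta)=\hat\xi^k(O_i)$ and $\omega_i=\omega^k(O_i)$, where
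\begin{equation}\label{eq_Scores}
\hat\xi^k=\hat\zeta^k(\epsilon+\Delta^k),\qquad \omega^k=\hat\zeta^k(D-\phi+\Delta^k_\phi).
\end{equation}

\begin{assumption}\label{ass_Valid}
We have $p_0\to0$. There are a constant $q>2$ and decompositions $\hat\xi^k=\xi+u^k+e^k$, where the function $\xi$ is determined by $\cA$ and the functions $u^k,e^k$ by the training data of fold $k$, such that
\begin{enumerate}
\item $\E[\xi|V]=\E[u^k|V]=0$ and $\|\xi\|_{L_2}>0$,
\item $r_N=o_P\bigl(\sqrt{p_0/\ell(p_0)}\bigr)$, where
$$r_N=\frac{N^{1/q-1/2}\sqrt{\log N}\,\|\xi\|_{L_q}+\max_k\|u^k\|_{L_2}+\sqrt N\max_k\|e^k\|_{L_1}}{\|\xi\|_{L_2}}.$$
\end{enumerate}
\end{assumption}

\begin{remark}[Cross-fitting]
With $\zeta=f-\phi$, take $\xi=\zeta\epsilon$, $u^k=(\hat\zeta^k-\zeta)\epsilon+\zeta\Delta^k$ and $e^k=(\hat\zeta^k-\zeta)\Delta^k$. If $\|\xi\|_{L_2}\asymp\sigma_Q(v)$, assertions 2--6 of Assumption 5 in \cite{SGB} imply that the last two terms of $r_N$ are $o_P(\sqrt h)$. For $p_0\asymp h$, our rate conditions are therefore theirs up to a factor $\sqrt{\log(1/h)}$. Their assertion 1, their undersmoothing and their smoothness conditions are not needed. On the other hand, our moment condition is global, whereas theirs are local at $v$.
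\end{remark}

\begin{remark}[Sample splitting]\label{rmk_Split}
Write $\bar\zeta^k=\E[\hat\zeta^k|X]$. For $K=1$, take $e^1=\bar\zeta^1\Delta^1$, $u^1=0$ and $\xi=\hat\xi^1-e^1$. The first stage $f$ then does not appear in Assumption \ref{ass_Valid}. Besides moments, it only matters how well the instrument is centered relative to its own size. If the law of $Z$ given $X$ is known, one can arrange $\bar\zeta^1=0$, and no learner has to be consistent.
\end{remark}

\begin{theorem}\label{thm_Pivot}
The random variable $\cT$ is finite and has a continuous distribution function. Under Assumptions \ref{ass_Model} and \ref{ass_Valid},
$$T(\beta)\to\cT\text{ in distribution},\qquad\text{and hence}\qquad \Prob(\beta\in\cC)\to1-\alpha .$$
\end{theorem}
Thus, with asymptotic probability at least $1-\alpha$, we have $\beta(v)\in\cC_{\mathcal F}(v)$ for all $v\in[0,1]$ and all classes $\mathcal F$ that contain $\beta$. The test for homogeneity has asymptotic size at most $\alpha$. By Remark \ref{rmk_Split}, both statements cover the weak IV asymptotics of \cite{SS} and irrelevant instruments.

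\section{Efficiency}\label{sec_Eff}
\subsection{Efficient Instruments and Local Information}
Let $\sigma^2=\sigma^2(Z,X)=\E[\epsilon^2|Z,X]$.
\begin{assumption}\label{ass_Reg}
Almost surely, $\sigma^2\ge c>0$, $|f-\phi|\le C$ and $\E[|\epsilon|^q+|D-f|^q\,|Z,X]\le C$, where $q>2$.
\end{assumption}
The efficient instrument of the partially linear model (cf.\ \cite{Chamberlain}) is
$$\zeta^*=\frac{f-\phi_\sigma}{\sigma^2},\qquad \phi_\sigma=\frac{\E[f\sigma^{-2}|X]}{\E[\sigma^{-2}|X]}.$$
It satisfies $\E[\zeta^*|X]=0$. Under homoscedasticity, it is a multiple of the instrument $f-\phi$ of \cite{SGB}. Define the information measure on $[0,1]$ and the concentration parameter by
$$\Lambda(I)=N\,\E[\sigma^2(\zeta^*)^21_I],\qquad \Lambda_N=\Lambda([0,1]).$$
We write $p(I)=\Lambda(I)/\Lambda_N$ and $\|d\|_\Lambda^2=\int d^2\,d\Lambda$. The next assumption asks that $\zeta^*$ is learned on all intervals that carry a share $p_1$ of the information.

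\begin{assumption}\label{ass_Learn}
There is $p_1=p_{1,N}\in[p_0,1]$ with $\Lambda_Np_1\gg\ell(p_1)$ such that the following holds for all $k$, possibly after multiplying all $\hat\zeta^k$ by a common deterministic factor.
\begin{enumerate}
\item $\displaystyle\sup_{I:\,p(I)\ge p_1}\frac{N\,\E\bigl[\bigl\{(\hat\zeta^k-\zeta^*)^2+(\hat\zeta^k\Delta_\mu^k)^2+(\hat\zeta^k\Delta_\phi^k)^2\bigr\}1_I\bigr]}{\Lambda(I)}=o_P(1)$.
\item $N\|\bar\zeta^k\Delta^k_\phi\|_{L_1}=o_P(\Lambda_Np_1)$.
\item $N^{2/q}\log N\,\bigl(\|\hat\xi^k\|_{L_q}^2+\|\omega^k\|^2_{L_q}\bigr)=o_P(\Lambda_Np_1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass_Doub}
We have $\Lambda_N\to\infty$. There is a constant $a\ge1$ with $\Lambda(J)\ge a^{-1}(|J|/|I|)^a\Lambda(I)$ for all intervals $J\subset I\subset[0,1]$ of positive length.
\end{assumption}
This doubling condition permits zeros and jumps of the first stage. For example, it holds if the density of $\Lambda$ is within constant factors of a squared polynomial of bounded degree, whose coefficients may depend on $N$.

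\subsection{Confidence Bands and the Test for Homogeneity}
Fix $\gamma\ge1$ and $L>0$, and let $m=\lceil\gamma\rceil-1$ and $\kappa=\gamma-m\in(0,1]$. The class $\cH=\cH(\gamma,L)$ consists of the functions $d$ on $[0,1]$ with $|d^{(m)}(x)-d^{(m)}(y)|\le L|x-y|^\kappa$ for all $x,y$. Let $I(v,h)=[v-h,v+h]\cap[0,1]$. Under Assumption \ref{ass_Doub}, the equation
$$L^2h^{2\gamma}\Lambda(I(v,h))=\ell\bigl(p(I(v,h))\bigr)$$
has a unique solution $h_v$. Put $p_v=p(I(v,h_v))$, $\ell_v=\ell(p_v)$ and
\begin{equation}\label{eq_w}
w(v)=\sup\bigl\{d(v):\ d\in\cH(\gamma,L),\ \|d\|_\Lambda^2\le2\ell_v\bigr\}.
\end{equation}
Our procedures do not use $\Lambda$, $h_v$ or $w$. By Lemma \ref{lem_Geo}, the choice $p_1=\inf_vp_v$ always satisfies $\Lambda_Np_1\gg\ell(p_1)$.

\begin{theorem}\label{thm_Band}
Let Assumptions \ref{ass_Model}--\ref{ass_Doub} hold with $p_1\le\inf_vp_v$, and let $\beta\in\cH(\gamma,L)$. For every $\delta>0$, w.h.p.,
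$$\operatorname{diam}\cC_\cH(v)\le2(1+\delta)\,w(v)\qquad\text{for all }v\in[0,1].$$
\end{theorem}

We measure the heterogeneity of an effect function by
$$\rho(\beta)=\sup_{v,v'\in[0,1]}\frac{|\beta(v)-\beta(v')|}{w(v)+w(v')}.$$
\begin{theorem}\label{thm_Test}
Under the conditions of Theorem \ref{thm_Band}, suppose that $\rho(\beta)\ge1+\delta$ for a fixed $\delta>0$. Then, w.h.p., $\cC$ contains no constant function.
\end{theorem}

\begin{remark}
We have $w(v)\asymp Lh_v^\gamma$. Suppose that $\Lambda(dx)=\Lambda_N\lambda(x)dx$ for a fixed $\lambda$. If $\lambda(x)\asymp|x-v|^\nu$ near $v$, then
$$w(v)\asymp(\log\Lambda_N/\Lambda_N)^{\gamma/(2\gamma+\nu+1)}.$$
A first stage with a simple zero at $v$ corresponds to $\nu=2$. If $\gamma=1$ and $\lambda$ is continuous and positive at $v\in(0,1)$, the supremum in \eqref{eq_w} is attained by a triangle, and
$$w(v)=(1+o(1))\Bigl(\frac{L\log\Lambda_N}{\Lambda_N\lambda(v)}\Bigr)^{1/3}.$$
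The price of uniformity is $\log\Lambda_N$ and not $\log N$. This is why the band shrinks however slowly $\Lambda_N$ grows.
\end{remark}

\subsection{Lower Bounds}
Let $P_N$ be a law of $O$ with a homogeneous effect $\beta\equiv\beta_0$, where $|\beta_0|\le B/2$. Let $\mathcal P_N(\eta)$ be the set of laws $P'$ with the following properties: $P'$ satisfies Assumption \ref{ass_Model} with an effect $\beta'\in\cH(\gamma,L)$; it gives $(Z,X)$ the same law as $P_N$; $|dP'/dP_N-1|\le\eta$; and its information measure lies between $(1-\eta)\Lambda$ and $(1+\eta)\Lambda$. Here $\Lambda$, $w$ and $\rho$ are computed under $P_N$. The estimators and tests below may depend on $P_N$.

\begin{theorem}\label{thm_Lower}
Let $P_N$ satisfy Assumptions \ref{ass_Model}, \ref{ass_Reg} and \ref{ass_Doub}. Fix $\delta\in(0,1)$ and a closed interval $I_0\subset[0,1]$ of positive length. There is a sequence $\eta_N\to0$ such that the following holds.
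\begin{enumerate}
\item For every estimator $\hat\beta$ based on $N$ observations,
$$\inf_{P'\in\mathcal P_N(\eta_N)}\Prob_{P'}\bigl(|\hat\beta(v)-\beta'(v)|\le(1-\delta)w(v)\text{ for all }v\in I_0\bigr)\to0.$$
\item For every test based on $N$ observations,
$$\inf_{P'\in\mathcal P_N(\eta_N):\ \rho(\beta')\ge1-\delta}\Prob_{P'}(\text{reject})\le\Prob_{P_N}(\text{reject})+o(1).$$
\end{enumerate}
If Assumption \ref{ass_Doub} is replaced by $\Lambda_N=O(1)$, there are a constant $d>0$ and laws $P_N'$ satisfying Assumptions \ref{ass_Model} and \ref{ass_Reg} with effect $\beta_0+d$ such that no estimator is consistent under both $P_N$ and $P_N'$.
\end{theorem}

Consider any band with coverage $1-\alpha$ over $\mathcal P_N(\eta_N)$ and apply assertion 1 to its midpoint. Under some law in $\mathcal P_N(\eta_N)$, the width then exceeds $2(1-\delta)w(v)$ somewhere in $I_0$ with probability at least $1-\alpha-o(1)$. Hence the constants in Theorems \ref{thm_Band} and \ref{thm_Test} are exact, and one test attains the detection boundary for all $(\gamma,L)$.

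The nuisance functions of $P_N$ satisfy assertions 1 and 2 of Assumption \ref{ass_Learn} under all laws used in the proof. So the lower bound is not caused by nuisance functions that are hard to learn.

\begin{remark}
An auxiliary sample should be counted in this comparison. If its size is $\delta N$, counting it reduces $w$ by a factor of at most $\sqrt{1+\delta}+o(1)$. Nothing is lost with cross-fitting or with an auxiliary sample of size $o(N)$.
\end{remark}

\subsection{Pointwise Inference and Monotone Effects}
The next two results do not use Assumption \ref{ass_Doub}. The first concerns a local linear IV estimator (cf.\ \cite{SMU}).

\begin{proposition}\label{pro_Point}
Let Assumptions \ref{ass_Model}--\ref{ass_Learn} hold and $\beta\in\cH(2,L)$. Let $\Lambda(dx)=\Lambda_N\lambda(x)dx$ for a fixed $\lambda$ that is continuous and positive at $v\in(0,1)$. Let $\cK$ be a symmetric density on $[-1,1]$ of bounded variation, let $p_1\ll h\ll\Lambda_N^{-1/5}$, and put $\psi_j(x)=(\frac{x-v}h)^j\cK(\frac{x-v}h)$. W.h.p., there is a unique affine $\hat b$ with $\hat Q(\hat b,\psi_0)=\hat Q(\hat b,\psi_1)=0$, and
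$$\Bigl(\frac{\Lambda_Nh\lambda(v)}{\int\cK^2}\Bigr)^{1/2}\bigl(\hat b(v)-\beta(v)\bigr)\to\mathcal N(0,1)\text{ in distribution}.$$
\end{proposition}
Under homoscedasticity, this is the variance in Theorem 8 of \cite{SGB}. The second result shows that, as in regression \cite{Duembgen}, a shape constraint can replace the knowledge of $(\gamma,L)$. The band then balances local variation against local information at every point.

\begin{proposition}\label{pro_Mono}
Let Assumptions \ref{ass_Model}--\ref{ass_Learn} hold and let $\beta$ be nondecreasing. W.h.p., if $\beta\in\cC$, then all nondecreasing $b\in\cC$ and all $I=[v,v+h]\subset[0,1]$ with $p(I)\ge p_1$ satisfy
$$b(v)-\beta(v)\le2\bigl(\beta(v+h)-\beta(v)\bigr)+C\sqrt{\ell(p(I))/\Lambda(I)}.$$
The mirrored bound holds for $\beta(v)-b(v)$, with $I=[v-h,v]$.
\end{proposition}

\section{Application to a Binary Instrument}\label{sec_App}
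We show that one procedure can satisfy the assumptions over the whole range of IV strengths. Let $Z\in\{0,1\}$ with $\pi(X)=\E[Z|X]\in[c,1-c]$, so that $f-\phi=\theta(X)(Z-\pi(X))$ for some function $\theta$. Let $Y$ and $D$ be bounded, let $\sigma^2\ge c$ be constant, and let $V$ have a density bounded away from $0$ and $\infty$.

Take $K=1$ and $\hat\zeta=\hat\theta(V)(Z-\hat\pi(X))$. Here $\hat\theta$ is any nonzero fitted polynomial of bounded degree, and $\hat\pi,\hat\mu,\hat\phi$ are bounded. All norms on such polynomials are equivalent. In the decomposition of Remark \ref{rmk_Split}, we therefore have $\|\xi\|_{L_2}^2\ge\E[\sigma^2\hat\zeta^2]\gtrsim\|\hat\theta\|_\infty^2$, $|\xi|\lesssim\|\hat\theta\|_\infty$ and $\bar\zeta=\hat\theta(\pi-\hat\pi)$. For every $q$, this gives
\begin{equation}\label{eq_Example}
r_N\lesssim N^{1/q-1/2}\sqrt{\log N}+\sqrt N\,\|\hat\pi-\pi\|_{L_2}\bigl(\|\Delta_\mu\|_{L_2}+\|\Delta_\phi\|_{L_2}\bigr).
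\end{equation}
Suppose that the right-hand side is $o_P(\sqrt{p_0/\ell(p_0)})$. Then Theorem \ref{thm_Pivot} applies, whatever $\theta$ is.

Suppose in addition that $\theta$ is a polynomial in $V$ of bounded degree, that $\|\hat\theta-\theta\|_\infty=O_P(N^{-1/2})$, and that $\hat\pi,\hat\mu,\hat\phi$ are uniformly consistent. Then $\Lambda(dx)\asymp N\theta(x)^2dx$, so Assumption \ref{ass_Doub} holds as soon as $\Lambda_N\to\infty$. After dividing $\hat\zeta$ by $\sigma^2$, the numerator in assertion 1 of Assumption \ref{ass_Learn} is $O_P(1)+o_P(1)\Lambda(I)$. Assertions 2 and 3 follow from the assumed bound on \eqref{eq_Example} and $\|\hat\theta\|_\infty=O_P(\sqrt{\Lambda_N/N})$. Hence Assumption \ref{ass_Learn} holds for every $p_1\in[p_0,1]$ with $\Lambda_Np_1\gg\ell(p_1)$.

Finally, $p_v\gtrsim h_v^a$ and $h_v^{2\gamma}\Lambda_Np_v\gtrsim1$ give $\inf_vp_v\gtrsim N^{-a/(a+2)}$. In a randomized encouragement design, $\pi$ is known and we may take $p_0=N^{-\nu}$ with $a/(a+2)<\nu<1$. The set $\cC$ is then valid for all $\theta$, and Theorems \ref{thm_Band} and \ref{thm_Test} apply for all $(\gamma,L)$ whenever $N\|\theta\|_2^2\to\infty$.

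\section{Discussion}
One confidence set for the effect function can be robust to arbitrarily weak instruments and, when the efficient instrument can be learned, optimal to the constant. Robustness thus has no first-order cost for simultaneous inference.

The results have limitations. The band needs $(\gamma,L)$ or a shape constraint, and some input of this kind is unavoidable \cite{Low}. The user also chooses $B$ and $p_0$. The remainders in our bounds decay only as a small power of $1/\log\Lambda_N$, and we have not studied finite-sample behavior. Evaluating $T(b)$ amounts to $O(N^2)$ convex problems, but the set $\cC$ need not be convex, and we give no efficient algorithm for the band. Our proofs use the ordering of the real line and bounded variation, so they cover neither multivariate $V$ nor $\gamma<1$.

\appendix
\section{Proofs for Section \ref{sec_Set}}
We repeatedly use that, for $\psi$ vanishing outside $I$ and a finite signed measure $\nu$,
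\begin{equation}\label{eq_Abel}
\Bigl|\int\psi\,d\nu\Bigr|\le\TV(\psi)\sup_{J\subset I}|\nu(J)|,\qquad\|\psi\|_\infty\le\tfrac12\TV(\psi),\qquad\TV(\psi^2)\le\TV(\psi)^2.
\end{equation}
For the first bound, write $\psi$ on $I$ as the difference of its positive and negative variations and integrate over their level sets. The same argument applies if $\nu$ also includes the increments of a continuous path.

Let $\xi_i=\xi(O_i)$, $\Sigma(J)=N\E[\xi^21_J]$ and $\Sigma_N=\Sigma([0,1])$.

\begin{lemma}\label{lem_Lin}
Under Assumptions \ref{ass_Model} and \ref{ass_Valid}, there is a deterministic $\varrho=\varrho_N$ with $\varrho^2\ell(p_0)/p_0\to0$ and $r_N=o_P(\varrho)$ such that, w.h.p., for all $J$,
$$\Bigl|\hat Q(\beta,1_J)-\sum\nolimits_J\xi_i\Bigr|+\Bigl|\hat S(\beta,1_J)-\sqrt{\Sigma(J)}\Bigr|\le\varrho\sqrt{\Sigma_N}.$$
\end{lemma}
\begin{proof}
By Assumption \ref{ass_Valid}, a sequence $\varrho$ with the first two properties exists. Condition on the training data of fold $k$. Given also the $V_i$, the variables $u^k(O_i)$, $i\in F_k$, are independent and centered. Order them by $V_i$. By Doob's inequality, their largest absolute sum over an interval is $O_P(\sqrt N\|u^k\|_{L_2})$. By Markov's inequality, $\sum_{i\in F_k}u^k(O_i)^2=O_P(N\|u^k\|^2_{L_2})$ and $\sum_{i\in F_k}|e^k(O_i)|=O_P(N\|e^k\|_{L_1})$. Hence
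$$\sup_J\Bigl|\sum\nolimits_J(\hat\xi_i(\beta)-\xi_i)\Bigr|+\Bigl(\sum_{i=1}^N(\hat\xi_i(\beta)-\xi_i)^2\Bigr)^{1/2}=O_P(r_N\sqrt{\Sigma_N}).$$
Lemma \ref{lem_Sqrt} with $U=\xi^2$ and $r=q/2$, applied given $\cA$, bounds $\sup_J|(\sum_J\xi_i^2)^{1/2}-\sqrt{\Sigma(J)}|$ by the same order. The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_Pivot}}
\emph{Step 1: The law of $\cT$.} By Lemma \ref{lem_Brown},
\begin{equation}\label{eq_Small}
G(\psi,p)\le\Gamma\ell(p)^{-1/12}\qquad\text{if }J\subset[0,2],\ |J|\le2p,\ \psi\in\Psi(J).
\end{equation}
Since $\psi=0$ is allowed, $0\le\cT\le\Gamma<\infty$. If $\cT=0$, then $|\int\psi\,dW|\le\sqrt2\|\psi\|_2$ for all step functions on $[0,1]$. This forces $n\sum_{j\le n}(W(j/n)-W((j-1)/n))^2\le2$ for all $n$, so $\Prob(\cT=0)=0$.

Let $t>0$. By \eqref{eq_Small}, the event that all terms of $\cT$ with $|J|\le\delta$ are at most $t$ has positive probability for small $\delta$. The other terms are at most $t$ if $\sup_{[0,1]}|W|\le t\sqrt\delta/2$, which also has positive probability. Both events are closed, convex and symmetric in $C[0,1]$. By the Gaussian correlation inequality \cite{Royen}, the probability of their intersection is at least the product of their probabilities. So $\Prob(\cT\le t)>0$. As $\cT$ is a convex function of $W$ and Gaussian measures are log-concave \cite{Borell}, $t\mapsto\log\Prob(\cT\le t)$ is concave and finite on $(0,\infty)$. It is therefore continuous there.

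\emph{Step 2: Embedding.} Condition on $\cA$ and rescale so that $\Sigma_N=1$. Skorokhod's embedding represents a centered variable $\xi$ as a Brownian motion stopped at a time $\tau$ with $\E\tau=\E\xi^2$ and $\E\tau^{q/2}\le C_q\E|\xi|^q$ \cite[Theorem A.1]{HH}. On an extended probability space, apply it to the conditional law of each $\xi_i$ given $V_i$, using independent Brownian motions. This gives i.i.d.\ triples $(V_i,\xi_i,\tau_i)$ with $\E[\tau_i|V_i]=\E[\xi_i^2|V_i]$.

Relabel so that $V_1<\dots<V_N$. Concatenate the stopped paths in this order and continue with an independent Brownian motion. By the strong Markov property, applied given the $V_i$, the result is a Brownian motion $W$ with
$$\xi_i=W(t_i)-W(t_{i-1}),\qquad t_i=\tau_1+\dots+\tau_i.$$
Lemma \ref{lem_Sqrt} with $U=\tau$ shows that, w.h.p., $|(\sum_J\tau_i)^{1/2}-\sqrt{\Sigma(J)}|\le\varrho$ for all $J$. We work on this event and that of Lemma \ref{lem_Lin}. Then $\max_i\tau_i\le\varrho^2$, and $t_N$ and $\hat S(\beta)$ are $1+O(\varrho)$.

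\emph{Step 3: Change of time.} Fix $I$ and $\psi\in\Psi(I)$, and write $\hat p=\hat p(\beta,I)\ge p_0\gg\varrho^2$. Let $J_I$ be the union of the intervals $(t_{i-1},t_i]$ with $V_i\in I$. Let $\tilde\psi\in\Psi(J_I)$ equal $\psi(V_i)$ on $(t_{i-1},t_i]$. Then $\int\tilde\psi\,dW=\sum_i\psi(V_i)\xi_i$ and $\|\tilde\psi\|_2^2=\sum_i\psi(V_i)^2\tau_i$. For large $N$, we have $J_I\subset[0,2]$ and $|J_I|\le2\hat p$. By \eqref{eq_Abel},
$$\Bigl|\hat Q(\beta,\psi)-\int\tilde\psi\,dW\Bigr|\le\varrho,\qquad\bigl|\hat S(\beta,\psi)^2-\|\tilde\psi\|_2^2\bigr|\le C\varrho\sqrt{\hat p}.$$
Use $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge 0$. With $\cT_N=\sup_{I,\psi}G(\tilde\psi,\hat p(\beta,I))$, we obtain
$$|\hat S(\beta)T(\beta)-\cT_N|\le C\bigl(\varrho^2\ell(p_0)/p_0\bigr)^{1/4}\to0.$$

\emph{Step 4: Comparison of $\cT_N$ and $\cT$.} Compute $\cT$ from the same $W$ and fix $\delta\in(0,1)$. Both suprema are nonnegative. By \eqref{eq_Small}, their terms with $\hat p\le\delta$, respectively $|J|\le\delta$, are at most $\Gamma\ell(\delta)^{-1/12}$.

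A term of $\cT_N$ with $\hat p>\delta$ is matched with the term of $\cT$ given by $J_I\cap[0,1]$ and $\tilde\psi1_{[0,1]}$. Conversely, let $|J|>\delta$ and $\varphi\in\Psi(J)$. Let $I$ be the smallest interval containing all $V_i$ with $t_i\in J$, and let $\psi\in\Psi(I)$ be a step function with $\psi(V_i)=\varphi(t_i)$. Then $\int\tilde\psi\,dW$, $\|\tilde\psi\|_2^2$ and $|J_I|$ are Riemann sums for $\int\varphi\,dW$, $\|\varphi\|_2^2$ and $|J|$.

In both directions, the integral, the norm and the size of matched terms differ by $o_P(1)$, uniformly. This follows from \eqref{eq_Abel}, $\max_i\tau_i\to0$, $t_N\to1$, $\hat p=|J_I|+o(1)$ and the uniform continuity of $W$ on $[0,2]$. Since the sizes exceed $\delta/2$, the matched terms themselves differ by $o_P(1)$. Hence $|\cT_N-\cT|\le\Gamma\ell(\delta)^{-1/12}+o_P(1)$. The law of $(\cT,\Gamma)$ does not depend on $N$, and $\delta$ is arbitrary. This proves the convergence, and Step 1 gives the coverage. \qed

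\section{Proofs for Section \ref{sec_Eff}}
The upper bounds rest on three lemmas, which hold under Assumptions \ref{ass_Model}--\ref{ass_Learn}.

\begin{lemma}\label{lem_Local}
There is $\eta=\eta_N\to0$ such that, w.h.p., for all $J\subset I$ with $p(I)\ge p_1$,
$$\Bigl|\sum\nolimits_J\omega_i-\Lambda(J)\Bigr|+\bigl|\hat S(\beta,1_J)^2-\Lambda(J)\bigr|+|\Sigma(J)-\Lambda(J)|\le\eta\Lambda(I),\qquad\sum\nolimits_I\omega_i^2\le C\Lambda(I).$$
\end{lemma}
\begin{proof}
Split $[0,1]$ into $\lfloor1/p_1\rfloor$ intervals $A$ of equal information, so that $p_1\le p(A)\le2p_1$. Those that meet $I$ have total information at most $5\Lambda(I)$. It therefore suffices to treat $I=A$, uniformly in $A$. We fix a fold $k$ and condition on its training data.

By \eqref{eq_Scores}, $\hat\xi^k-\zeta^*\epsilon=(\hat\zeta^k-\zeta^*)\epsilon+\hat\zeta^k\Delta^k$. Assumption \ref{ass_Reg} and assertion 1 of Assumption \ref{ass_Learn} give, uniformly in $J\subset A$,
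$$N\E[(\hat\xi^k)^21_J]=\Lambda(J)+o_P(\Lambda(A)),\qquad N\E[(\omega^k)^21_A]\le C\Lambda(A)\ \text{ w.h.p.}$$
Lemma \ref{lem_Sqrt} and assertion 3 transfer both statements to sums over $F_k$, with $\Lambda/K$ in place of $\Lambda$. This proves the claims on $\hat S$ and $\omega_i^2$. Lemma \ref{lem_Lin} now gives $\Sigma_N/\Lambda_N\to1$ in probability. As $\varrho^2\ll p_1$, it also gives the claim on $\Sigma$.

Next,
$$\E[\omega^k1_J]=\E[\hat\zeta^k(f-\phi)1_J]+\E[\bar\zeta^k\Delta_\phi^k1_J].$$
Since $\E[\zeta^*|X]=0$, we have $N\E[\zeta^*(f-\phi)1_J]=\Lambda(J)$. Also, $N\E[(f-\phi)^21_A]\le N\E[(f-\phi_\sigma)^21_A]\le C\Lambda(A)$. The Cauchy--Schwarz inequality and assertions 1 and 2 yield $N\E[\omega^k1_J]=\Lambda(J)+o_P(\Lambda(A))$.

It remains to bound the fluctuations of the sums $\sum_{i\in F_k}\omega_i1_J(V_i)$. Fix $\delta>0$ and let $x=\delta\Lambda_Np_1$. Each sum has variance at most $C\Lambda_Np_1=o(x^2)$. By symmetrization \cite[Lemma 2.3.7]{VW}, the probability that one of them deviates from its mean by more than $x$ is at most
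$$4\,\Prob\Bigl(\max_A\sup_{J\subset A}\Bigl|\sum_{i\in F_k}s_i\omega_i1_J(V_i)\Bigr|>x/4\Bigr),$$
with independent random signs $s_i$. Condition on data with $\max_A\sum_A\omega_i^2\le C\Lambda_Np_1$. The inequalities of L\'evy and Hoeffding bound the last probability by $4p_1^{-1}\exp(-c\delta^2\Lambda_Np_1)$. This tends to zero because $\Lambda_Np_1\gg\ell(p_1)$.
\end{proof}

In the next two lemmas, we work on the event of Lemma \ref{lem_Local} and write $\ell=\ell(p(I))$.

\begin{lemma}\label{lem_Thr}
If $\|b\|_\infty\le B$, $p(I)\ge p_1$ and $\psi$ vanishes outside $I$, then $\hat S(b,1_I)^2\le C_1\Lambda(I)$ and
$$|\hat Q(b,\psi)|\le\hat S(b,\psi)\sqrt{2\ell}+C(1+T(b))\TV(\psi)\sqrt{\Lambda(I)}\,\ell^{1/3}.$$
\end{lemma}
\begin{proof}
The first bound follows from $\hat S(b,1_I)\le\hat S(\beta,1_I)+2B(\sum_I\omega_i^2)^{1/2}$. For the second, we may assume $\TV(\psi)=1$ and $\hat S(b)>0$. Let $x^2=\hat S(b)^2\hat p(b,I)$. The first bound, applied to $I$ and $[0,1]$, and $p_0\le p(I)$ show that $z=x^2/(C_1\Lambda(I))\le1$ and $\hat p(b,I)\ge zp(I)$. So $\ell(\hat p(b,I))\le\ell+\log(1/z)$. As $\hat S(b,\psi)\le x$, definition \eqref{eq_T} gives
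$$|\hat Q(b,\psi)|\le\hat S(b,\psi)\sqrt{2\ell}+x\sqrt{2\log(1/z)}+T(b)\,x\bigl(\ell^{1/3}+\log^{1/3}(1/z)\bigr).$$
Now insert $x=\sqrt{C_1z\Lambda(I)}$ and note that $\sqrt z$ times a positive power of $\log(1/z)$ is bounded on $(0,1]$.
\end{proof}

\begin{lemma}\label{lem_Pair}
Let $t>0$ and $p_2\to0$. There is $\eta'\to0$ with the following property. Let $p_1\le p(I)\le p_2$, and let $b_1,b_2$ be bounded by $B$ with $T(b_1)\le t$. Put
$$x=\|(b_1-b_2)1_I\|_\Lambda,\qquad y=\sqrt{\Lambda(I)}\,\max_{j=1,2}\TV((b_j-\beta)1_I).$$
\begin{enumerate}
\item If $T(b_2)\le t$, then $x\le(2+\eta')\sqrt{2\ell}+\eta'y$.
\item If $b_2=\beta$ and $\sup_{J\subset I}|\hat Q(\beta,1_J)|\le t\sqrt{\Lambda(I)}$, then $x\le(1+\eta')\sqrt{2\ell}+\eta'y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $y<\infty$ and use $d=(b_1-b_2)1_I$ as the weight function. It has $\TV(d)\sqrt{\Lambda(I)}\le2y$. By \eqref{eq_Abel} and Lemma \ref{lem_Local},
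\begin{align*}
\hat Q(b_2,d)-\hat Q(b_1,d)&=\sum\nolimits_Id(V_i)^2\omega_i\ge x^2-4\eta y^2,\\
\hat S(b_j,d)&\le\hat S(\beta,d)+\|d\|_\infty\sup_I|b_j-\beta|\Bigl(\sum\nolimits_I\omega_i^2\Bigr)^{1/2}\le x+2\sqrt\eta\,y+\frac{Cy^2}{\sqrt{\Lambda(I)}}.
\end{align*}
Uniformly in $I$, we have $\ell/\Lambda(I)\le\ell(p_1)/(\Lambda_Np_1)\to0$ and $\ell\ge\ell(p_2)\to\infty$. Moreover, $y\sqrt\ell\le y^2+\ell$ and $y\ell^{1/3}\le\ell^{-1/6}(y^2+\ell)$. If $T(b_j)\le t$, Lemma \ref{lem_Thr} therefore gives
$$|\hat Q(b_j,d)|\le x\sqrt{2\ell}+o(1)(y^2+\ell).$$
In case 1, it follows that $x^2\le2x\sqrt{2\ell}+o(1)(y^2+\ell)$. In case 2, $|\hat Q(\beta,d)|\le2ty$ by \eqref{eq_Abel}, so $x^2\le x\sqrt{2\ell}+o(1)(y^2+\ell)$. Finally, $x^2\le Ax+R$ implies $x\le A+\sqrt R$ for $A,R\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_Band}}
Fix $\delta>0$, take $M$ from assertion 3 of Lemma \ref{lem_Geo}, and let $I_v=I(v,Mh_v)$. We have $p(I_v)\ge p_1$, $\sup_vp(I_v)\to0$ and $\ell(p(I_v))\le\ell_v$. Assumption \ref{ass_Doub} and the definition of $h_v$ give $L|I_v|^\gamma\sqrt{\Lambda(I_v)}\le C_M\sqrt{\ell_v}$. For $b\in\cH$, assertion 2 of Lemma \ref{lem_Geo}, applied to $(b-\beta)/2$, thus yields
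\begin{equation}\label{eq_TVbound}
\sqrt{\Lambda(I_v)}\,\TV((b-\beta)1_{I_v})\le C\|(b-\beta)1_{I_v}\|_\Lambda+C_M\sqrt{\ell_v}.
\end{equation}

Let $t\ge c_\alpha$, and suppose that $T(\beta)\le t$ and that the event of Lemma \ref{lem_Local} holds. Apply assertion 1 of Lemma \ref{lem_Pair} to $b\in\cC\cap\cH$ and $\beta$, and insert the result into \eqref{eq_TVbound}. For large $N$, this bounds the left-hand side of \eqref{eq_TVbound} by $C_M'\sqrt{\ell_v}$. A second application, now to $b_1,b_2\in\cC\cap\cH$, gives
$$\|(b_1-b_2)1_{I_v}\|_\Lambda\le2(1+\delta)\sqrt{2\ell_v}$$
for all $v$ and large $N$. So assertion 3 of Lemma \ref{lem_Geo} applies to $(b_1-b_2)/(2+2\delta)\in\cH$, and $|b_1(v)-b_2(v)|\le2(1+\delta)^2w(v)$. By Theorem \ref{thm_Pivot}, $\limsup_N\Prob(T(\beta)>t)$ is arbitrarily small for large $t$. Since $\delta$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm_Test}}
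Choose $\delta'>0$ with $(1+\delta')^2<1+\delta$. There are deterministic points $v_1,v_2$ with
$$|\beta(v_1)-\beta(v_2)|>(1+\delta')^2\bigl(w(v_1)+w(v_2)\bigr).$$
Let $v\in\{v_1,v_2\}$ and define $I_v$ as above, with $\delta'$ in place of $\delta$. Doob's inequality gives $\sup_{J\subset I_v}|\sum_J\xi_i|=O_P(\sqrt{\Sigma(I_v)})$. By Lemmas \ref{lem_Lin} and \ref{lem_Local}, it follows that $\sup_{J\subset I_v}|\hat Q(\beta,1_J)|=O_P(\sqrt{\Lambda(I_v)})$.

Assertion 2 of Lemma \ref{lem_Pair} and \eqref{eq_TVbound} now show that, w.h.p., every constant $b\in\cC$ satisfies $\|(\beta-b)1_{I_v}\|_\Lambda\le(1+\delta')\sqrt{2\ell_v}$. As $\beta-b\in\cH$, Lemma \ref{lem_Geo} gives $|\beta(v)-b|\le(1+\delta')^2w(v)$. This cannot hold for both $v_1$ and $v_2$. \qed

\subsection{Proof of Theorem \ref{thm_Lower}}
Expectations refer to $P_N$. All $o(1)$ terms are uniform in $(Z,X)$ and in the perturbation.

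\emph{Step 1: Bumps.} For each $v$, take a function that is feasible in \eqref{eq_w} and exceeds $(1-\delta/4)w(v)$ at $v$. Modify it by assertion 3 of Lemma \ref{lem_Geo}, with $\delta/4$ in place of $\delta$, and multiply it by $1-\delta/2$. The result $d_v\in\cH$ vanishes outside $I_v=I(v,Mh_v)$ and satisfies
\begin{equation}\label{eq_Bump}
d_v(v)>(1-\delta)w(v),\qquad\|d_v\|_\Lambda^2\le2(1-\delta/2)^2\ell_v.
\end{equation}
By assertions 1 and 2 of that lemma, $\sup_v\|d_v\|_\infty\to0$. Since $d_v^{(m)}$ vanishes at an endpoint of $I_v$, we also have $|d_v^{(m)}|\le L(2Mh_v)^\kappa$.

Let $R=1+2^{1+1/\kappa}$. By compactness and Vitali's covering lemma, there are $v_1,\dots,v_n\in I_0$ such that the open intervals with centers $v_j$ and radii $RMh_{v_j}$ are disjoint and their triples cover $I_0$. Write $d_j=d_{v_j}$ and $\ell_j=\ell_{v_j}$. Assumption \ref{ass_Doub} and Lemma \ref{lem_Geo} give
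\begin{equation}\label{eq_Kraft}
\sum_je^{-\ell_j}=e^{-1}\sum_jp_{v_j}\ge c>0,\qquad\min_j\ell_j\to\infty.
\end{equation}
Points $x\in I_{v_j}$ and $y\in I_{v_k}$ with $j\ne k$ satisfy $|x-y|\ge(R-1)M\max(h_{v_j},h_{v_k})$. Hence $|d_j^{(m)}(x)|+|d_k^{(m)}(y)|\le L|x-y|^\kappa$. It follows that $d=\sum_js_jd_j\in\cH$ for all $s\in\{-1,0,1\}^n$.

\emph{Step 2: A law with effect $\beta_0+d$.} Choose $A_N\to\infty$ with $A_N\sup_v\|d_v\|_\infty\to0$. Let $\tilde\epsilon$ be $\epsilon1\{|\epsilon|\le A_N\}$ minus its conditional mean given $(Z,X)$. For $d$ as in Step 1, define $dP_d/dP_N=1+\Theta_d$, where
$$\Theta_d=\frac{d(V)(f-\phi_\sigma)\,\tilde\epsilon}{\E[\tilde\epsilon\{\epsilon-d(V)(D-f)\}|Z,X]}.$$
By Assumption \ref{ass_Reg}, both the denominator and $\E[\tilde\epsilon^2|Z,X]$ equal $\sigma^2+o(1)$. Thus
\begin{equation}\label{eq_Tilt}
\|\Theta_d\|_\infty=o(1),\qquad\E[\Theta_d|Z,X]=0,\qquad N\E[\Theta_d^2]=(1+o(1))\|d\|_\Lambda^2.
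\end{equation}
In particular, $P_d$ is a probability measure with an unchanged law of $(Z,X)$. Put
$$\epsilon_d=Y-(\beta_0+d(V))D-(g-d(V)\phi_\sigma)=\{\epsilon-d(V)(D-f)\}-d(V)(f-\phi_\sigma).$$
By the definition of $\Theta_d$, we have $\E[\epsilon_d(1+\Theta_d)|Z,X]=0$. So $P_d$ satisfies \eqref{eq_Model} with effect $\beta_0+d$.

Mark the quantities of $P_d$ by the subscript $d$. Then $\sigma_d^2=(1+o(1))\sigma^2$ and $f_d-f=\E[(D-f)\Theta_d|Z,X]=o(1)(f-\phi_\sigma)$. Therefore $(f_d-\phi_\sigma)/\sigma_d^2=(1+o(1))\zeta^*$. As $\E[\zeta^*|X]=0$, this gives $\phi_{\sigma,d}-\phi_\sigma=o(1)\E[|\zeta^*|\,|X]$, and hence
$$\E[(\zeta_d^*-\zeta^*)^2|X]=o(1)\,\E[(\zeta^*)^2|X].$$
It follows that $\Lambda_d=(1+o(1))\Lambda$, so all $P_d$ lie in $\mathcal P_N(\eta_N)$ for some $\eta_N\to0$.

We record two facts for the comparison with the upper bounds. Under $P_d$, the bandwidth $h_v$ changes by a factor of at most $2$, so $\ell_v$ changes by $O(1)$ and $w$ by a factor $1+o(1)$. Also, $\mu_d-\mu$ and $\phi_d-\phi$ are uniformly $o(1)$, so $(\zeta^*,\mu,\phi)$ satisfies assertions 1 and 2 of Assumption \ref{ass_Learn} under $P_d$.

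\emph{Step 3: Poisson sampling.} Let the sample size be Poisson with mean $N'=N+N^{2/3}$. It is at least $N$ w.h.p., so it suffices to prove the assertions for this experiment. The observations in different windows $I_{v_j}$ are now independent. The likelihood ratio of $d=\sum_js_jd_j$ is $\prod_j\cL_{j,s_j}$, where $\cL_{j,0}=1$ and $\cL_{j,\pm}=\prod_i(1+\Theta_{\pm d_j}(O_i))$. By \eqref{eq_Bump} and \eqref{eq_Tilt}, for fixed $r>1$ and large $N$,
\begin{align*}
\E\log\cL_{j,\pm}&=N'\E\log(1+\Theta_{\pm d_j})\ge-(1+o(1))(1-\delta/2)^2\ell_j,\\
\operatorname{Var}\log\cL_{j,\pm}&=N'\E\log^2(1+\Theta_{\pm d_j})\le2\ell_j,\\
\log\E\cL_{j,\pm}^r&=N'\E[(1+\Theta_{\pm d_j})^r-1]\le(1+o(1))\,r(r-1)(1-\delta/2)^2\ell_j.
\end{align*}

\emph{Step 4: Assertion 1.} Draw $s$ uniformly from $\{-1,1\}^n$. By \eqref{eq_Bump}, on the event in assertion 1, the sign of $\hat\beta(v_j)-\beta_0$ is $s_j$ for all $j$. Any rule recovers all signs with probability at most
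$$\prod_j\tfrac12\E\max(\cL_{j,+},\cL_{j,-})=\prod_j(1-e_j),\qquad e_j=\tfrac12\E\min(\cL_{j,+},\cL_{j,-}).$$
The expected minimum of two variables is at least the smaller mean minus both standard deviations. Jensen's inequality thus gives, for large $N$,
$$e_j\ge\tfrac12\exp\bigl(-(1+o(1))(1-\delta/2)^2\ell_j-2\sqrt{2\ell_j}\bigr)\ge e^{-(1-\delta/2)\ell_j}.$$
By \eqref{eq_Kraft}, $\sum_je_j\to\infty$, so the product tends to zero.

\emph{Step 5: Assertion 2.} By \eqref{eq_Kraft}, we can split the indices into two groups, each with $\sum e^{-\ell_j}\ge c/3$. Independently draw $j$ from the first group and $k$ from the second, with probabilities $\pi_j$ and $\pi_k$ proportional to $e^{-\ell_j}$ and $e^{-\ell_k}$. Let $d=d_j-d_k$. Then $\rho(\beta_0+d)>1-\delta$. The likelihood ratio of the mixture is the product of the independent factors $\sum_j\pi_j\cL_{j,+}$ and $\sum_k\pi_k\cL_{k,-}$.

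For independent centered variables $X_j$ and $r\in[1,2]$, we have $\E|\sum X_j|^r\le2\sum\E|X_j|^r$ \cite{BE}. For $r=1+\delta/2$, Step 3 gives $\log\E\cL_{j,\pm}^r\le(\delta/2)(1-\delta/2)\ell_j$ for large $N$. Since $\pi_j^{r-1}\le Ce^{-\delta\ell_j/2}$,
$$\E\Bigl|\sum_j\pi_j\cL_{j,+}-1\Bigr|^r\le4\sum_j\pi_j^r\,\E\cL_{j,+}^r\le C\exp\bigl(-\delta^2\min_j\ell_j/4\bigr)\to0.$$
The same holds for the second factor. So the total variation distance between the mixture and the null distribution tends to zero.

\emph{Step 6: Bounded $\Lambda_N$.} In Step 2, take a large constant $A_N$ and then a small constant $d>0$. The denominator of $\Theta_d$ is then at least $\sigma^2/2$, and $|\Theta_d|\le1/2$. The law $P_d$ has effect $\beta_0+d$ and satisfies Assumptions \ref{ass_Model} and \ref{ass_Reg}. The likelihood ratio of $N$ observations has second moment $(1+\E\Theta_d^2)^N\le e^{C\Lambda_N}=O(1)$. Hence an estimator that is consistent for $\beta_0$ under $P_N$ also approaches $\beta_0$ under $P_d$. \qed

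\subsection{Proof of Proposition \ref{pro_Point}}
Let $n_h=\Lambda_Nh\lambda(v)$ and let $b_0$ be the tangent of $\beta$ at $v$. Write $\hat b(x)=b_0(x)+\hat c_0+\hat c_1(x-v)/h$. For $j=0,1$, the estimating equations read
$$\hat c_0\sum_i\psi_j(V_i)\omega_i+\hat c_1\sum_i\psi_{j+1}(V_i)\omega_i=\hat Q(\beta,\psi_j)+\sum_i\psi_j(V_i)(\beta-b_0)(V_i)\,\omega_i.$$
Apply \eqref{eq_Abel} and Lemma \ref{lem_Local} on $I=[v-h,v+h]$. The coefficient matrix, divided by $n_h$, converges in probability to $\operatorname{diag}(1,\int x^2\cK(x)dx)$. Since $\TV(\psi_j(\beta-b_0))=O(h^2)$, the last sum is $O_P(n_hh^2)=o_P(\sqrt{n_h})$.

By Lemma \ref{lem_Lin}, $\hat Q(\beta,\psi_j)=\sum_i\psi_j(V_i)\xi_i+o_P(\sqrt{n_h})$. Given $\cA$, this sum has centered i.i.d.\ terms. Its variance is $\int\psi_j^2\,d\Sigma=n_h(\int x^{2j}\cK(x)^2dx+o_P(1))$, by Lemma \ref{lem_Local}. Lyapunov's condition holds in probability, because $N^{1/q}\|\xi\|_{L_q}\le r_N\sqrt{\Sigma_N}=o_P(\sqrt{n_h})$. The claim follows for $\hat c_0=\hat b(v)-\beta(v)$. \qed

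\subsection{Proof of Proposition \ref{pro_Mono}}
The weights $\omega_i$ can be negative, so we first shorten the window. Let $J$ maximize $\Omega=\sum_J\omega_i$ among the initial segments of $I$. By Lemma \ref{lem_Local}, $\Omega\ge(1-\eta)\Lambda(I)$. By maximality, the sum of the $\omega_i$ over any terminal segment of $J$ is nonnegative. By Lemma \ref{lem_Local}, it is at most $(1+\eta)\Lambda(I)$. Integrating over the level sets of $b$ and $\beta$ gives
$$\sum\nolimits_J\omega_i\bigl(b(V_i)-b(v)\bigr)\ge0,\qquad\sum\nolimits_J\omega_i\bigl(\beta(V_i)-\beta(v)\bigr)\le(1+\eta)\Lambda(I)\bigl(\beta(v+h)-\beta(v)\bigr).$$
By Lemma \ref{lem_Thr}, $\sum_J\omega_i(b-\beta)(V_i)=\hat Q(\beta,1_J)-\hat Q(b,1_J)\le C\sqrt{\Lambda(I)\ell(p(I))}$. Combine the three bounds and divide by $\Omega$. The mirrored bound follows by symmetry. \qed

\section{Some Lemmas}
\begin{lemma}\label{lem_Sqrt}
Let $(V_i,U_i)$, $i\le n$, be i.i.d., where $V_i\in[0,1]$ has no atoms and $U_i\ge0$. For fixed $r>1$, uniformly over all such laws,
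$$\sup_J\Bigl|\Bigl(\sum\nolimits_JU_i\Bigr)^{1/2}-\bigl(n\E[U1_J]\bigr)^{1/2}\Bigr|=O_P\Bigl(\sqrt{n^{1/r}\|U\|_{L_r}\log n}\Bigr).$$
\end{lemma}
\begin{proof}
Let $b=n^{1/r}\|U\|_{L_r}$, $\nu(J)=n\E[U1_J]$ and $M\ge1$. With probability at least $1-M^{-r}$, all $U_i$ are at most $Mb$. Truncation at $Mb$ changes each $\nu(J)$ by at most $b$. Since $\nu([0,1])\le nb$, we can split $[0,1]$ into $n$ intervals of $\nu$-measure at most $b$.

Let $J$ be one of the at most $n^2$ unions of consecutive intervals. The truncated sum over $J$ has variance at most $Mb\,\nu(J)$. By Bernstein's inequality, it is within $C(\sqrt{Mb\,\nu(J)\log n}+Mb\log n)$ of $\nu(J)$, except with probability $2n^{-3}$. The square roots then differ by at most $C\sqrt{Mb\log n}$. Every interval lies between two such unions, the inner one possibly empty, whose measures differ by at most $2b$.
\end{proof}

\begin{lemma}\label{lem_Brown}
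There is an almost surely finite $\Gamma=\Gamma(W)\geq 0$ such that, for all $p\in(0,1]$, all $J\subset[0,2]$ with $|J|\le2p$ and all $\psi\in\Psi(J)$,
$$\Bigl|\int\psi\,dW\Bigr|\le\|\psi\|_2\sqrt{2\ell(p)}+\Gamma\sqrt p\,\ell(p)^{1/4}.$$
\end{lemma}
\begin{proof}
Choose $j\ge1$ with $2^{-j}<p\le2^{1-j}$, so that $j\log2\le\ell(p)$. Let $M_j=\lceil\sqrt j\rceil$, and let $W_j$ interpolate $W$ linearly on the grid of mesh $2^{-j}/M_j$. The interval $J$ lies in one of at most $2^{j+2}M_j$ blocks of $6M_j$ consecutive cells. The $L_2$-norm $\chi$ of $W_j'$ on a block is the length of a standard Gaussian vector of dimension $6M_j$. So $\Prob(\chi>\sqrt{6M_j}+x)\le e^{-x^2/2}$.

Take $x^2=2\log(2^jM_jj^2)$. By the Borel--Cantelli lemma, there is a finite $\Gamma_1$ with $\chi\le\sqrt{2j\log2}+\Gamma_1j^{1/4}$ for all $j$ and all blocks. Since $\|\psi\|_2\le\sqrt p$, the Cauchy--Schwarz inequality gives
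$$\Bigl|\int\psi\,dW_j\Bigr|\le\|\psi\|_2\sqrt{2\ell(p)}+\Gamma_1\sqrt p\,j^{1/4}.$$
By \eqref{eq_Abel} and L\'evy's modulus of continuity, there is a finite $\Gamma_2$ with
$$\Bigl|\int\psi\,d(W-W_j)\Bigr|\le2\sup_{[0,2]}|W-W_j|\le\Gamma_2\sqrt{j2^{-j}/M_j}\le\Gamma_2\sqrt p\,j^{1/4}.$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem_Geo}
Under Assumption \ref{ass_Doub}, the following holds.
\begin{enumerate}
\item We have $\sup_vh_v\to0$, $\sup_vp(I(v,Mh_v))\to0$ for each fixed $M$, and $\inf_v\Lambda_Np_v/\ell_v\to\infty$.
\item For $d\in\cH(\gamma,L)$ and $I\subset[0,1]$ of positive length,
$$\TV(d1_I)+\max_{0\le j\le m}|I|^j\sup_I|d^{(j)}|\le C\Bigl(\frac{\|d1_I\|_\Lambda}{\sqrt{\Lambda(I)}}+L|I|^\gamma\Bigr).$$
Moreover, $w(v)\asymp Lh_v^\gamma$ uniformly in $v$, for large $N$.
\item For each $\delta>0$, there is $M\ge1$ such that the following holds for large $N$ and all $v$, with $I_v=I(v,Mh_v)$. If $d\in\cH(\gamma,L)$ and $\|d1_{I_v}\|_\Lambda^2\le2\ell_v$, there is $\tilde d\in\cH(\gamma,(1+\delta)L)$ that vanishes outside $I_v$ and satisfies $|\tilde d|\le|d|$ and $\tilde d(v)=d(v)$. In particular, $|d(v)|\le(1+\delta)w(v)$.
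\end{enumerate}
\end{lemma}
\begin{proof}
1. For fixed $h\le1$, we have $p(I(v,h))\ge h^a/a$. So the left-hand side of the equation for $h_v$ diverges uniformly in $v$, while the right-hand side stays bounded. This proves the first claim, and the third follows from $\Lambda_Np_v/\ell_v=L^{-2}h_v^{-2\gamma}$. An interval of length at most $1/3$ has a neighbor of equal length in $[0,1]$, which carries at least the fraction $2^{-a}/a$ of the information of their union. Iterating this shows that $p(I)\to0$ as $|I|\to0$, uniformly in $N$.

2. Let $P$ be the Taylor polynomial of degree $m$ of $d$ at a point of $I$. Then $\sup_I|(d-P)^{(j)}|\le L|I|^{\gamma-j}$ for $j\le m$. Markov's inequality for polynomials gives $|I|^j\sup_I|P^{(j)}|\le C\sup_I|P|$. In particular, $|P|\ge\frac12\sup_I|P|$ on a subinterval of length $c|I|$. By Assumption \ref{ass_Doub}, $\sup_I|P|\le C\|P1_I\|_\Lambda/\sqrt{\Lambda(I)}$. This proves the bound on the derivatives. The bound on $\TV(d1_I)$ follows from the cases $j=0,1$ if $m\ge1$, and from $j=0$ and the Lipschitz property if $\gamma=1$. The choice $I=I(v,h_v)$ gives $w(v)\lesssim Lh_v^\gamma$. A smooth bump of width $h_v$ and height $cLh_v^\gamma$ gives the reverse bound.

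3. Let $H=Mh_v$, which is at most $1/2$ for large $N$, and let $\vartheta=M^{-\gamma/(\gamma+a/2)}$. Each point of $I_v$ lies in a subinterval $J$ of length $\vartheta H$, and $\Lambda(J)\ge c\vartheta^a\Lambda_Np_v$. Hence
$$\|d1_J\|_\Lambda/\sqrt{\Lambda(J)}\le C\vartheta^{-a/2}Lh_v^\gamma=CL(\vartheta H)^\gamma.$$
By assertion 2, $\sup_{I_v}|d^{(j)}|\le CL\vartheta^\kappa H^{\gamma-j}$ for all $j\le m$, where $C$ does not depend on $M$.

Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $(-1,1)$. Let $\chi_H(x)=\chi((x-v)/H)$ and $\tilde d=d\chi_H$. Expand $\tilde d^{(m)}$ by Leibniz' rule. On $I_v$, the term $d^{(m)}\chi_H$ has $\kappa$-H\"older constant at most $L+CL\vartheta^\kappa$. Each other term has Lipschitz constant at most $CL\vartheta^\kappa H^{\kappa-1}$, and thus $\kappa$-H\"older constant at most $CL\vartheta^\kappa$. The bound extends to $[0,1]$, since $\tilde d^{(m)}$ vanishes wherever $|x-v|\ge H$. So $\tilde d\in\cH(\gamma,(1+\delta)L)$ for large $M$. The functions $\pm\tilde d/(1+\delta)$ are feasible in \eqref{eq_w}, which gives the last claim.
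\end{proof}

\end{document}
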